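# SUBLINEAR-TIME SCANS FOR DIVERSITY-AWARE K-NEAREST NEIGHBOR SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A greedy scan of a database finds K results that are as close to the query as those of any competing set and at least half as well separated. Known sublinear indexes give up much of this guarantee. We show that in Euclidean space of any dimension, the scan itself can be done in sublinear time.

Our index has linear size and fixes one ordering of the $n$ objects. Given a query, it returns $(1\pm\epsilon)$-approximations of *all* $n$ distances as a step function on that ordering. Up to factors depending on the dimension, $\epsilon$ and logarithms, the number of pieces and the query time are $n^{1-\Omega(\epsilon^2)}$. We prove that $n^{1-O(\epsilon^2)}$ pieces are necessary.

Threshold-greedy selection and maximal marginal relevance can therefore run over the whole database in sublinear time per result, for every K. We obtain relevance factor $1+\epsilon$ together with diversity factor $2+\epsilon$. The index also answers approximate spherical range counting queries in worst-case sublinear time, which earlier space-efficient structures did not achieve.

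For general metrics, we show that an unmodified $\alpha$-shortcut-reachable graph supports diverse search with K vertex expansions after the usual descent. The factors are $\frac{\alpha+1}{\alpha-1}+\epsilon$ and $\frac{2\alpha}{\alpha-1}$, and both are tight.

## 1 INTRODUCTION

Nearest neighbor search (NNS) often returns several versions of the same item. The usual remedy is to select results one at a time, favoring objects that are near the query and far from earlier selections. Maximal marginal relevance (MMR) (Carbonell & Goldstein, 1998) follows this pattern.

So does the threshold-greedy scan (TGS) of Anonymous (2026) for diversity-aware K-nearest neighbor search (DKNNS). TGS loses nothing in relevance and a factor of 2 in diversity. This yields a $(4/3+\epsilon)$-approximation of their combined objective, which they prove essentially optimal in general metrics. But TGS reads the whole database. Their graph-based alternative, MTGS, has the weaker ratio $2+\epsilon$, and its analysis also requires expanding every vertex.

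Two lines of work obtain sublinear query time. The first stores diverse subsets in locality-sensitive hash buckets. Abbar et al. (2013) obtain diversity factor 6 this way, and Chen et al. (2026) improve the dependence on K while losing a constant factor. The second builds special graphs. Anand et al. (2025) give guarantees for data of low doubling dimension, at the cost of multiplying the degree by K.

The obstacle is that one greedy step involves up to K distance constraints at once. An NNS index supplies a witness for one constraint, and witnesses for different constraints cannot be intersected. A scan has no such problem because it knows every distance. We therefore ask whether an index can know every distance too.

**Our Contributions** Our main result is that it can, up to a factor $1\pm\epsilon$ (Theorem 3.1). The *compressed scan* describes the distances from a query to all $n$ points using about $n^{1-\Omega(\epsilon^2)}$ intervals of a fixed ordering. Every object receives a correct estimate, at every distance scale. Since all queries share the ordering, their descriptions can be combined at a cost that is additive in the number of queries. The order $\epsilon^2$ of the saving is optimal for such descriptions (Theorem 2.3).

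This has two consequences.

- **Diverse search.** Any greedy rule whose score depends on the distance to the query and increases with the distance to the selected set runs in about $K\cdot n^{1-\Omega(\epsilon^2)}$ time (Theorem 3.2). In particular, the guarantees of TGS hold up to $\epsilon$, with linear space and sublinear time (Theorem 3.3).
- **Range counting.** Kalavas & Psarros (2026) give a near-linear-space structure for approximate spherical range counting. Its query time is $n^{1-\Theta(\epsilon^4/\log(1/\epsilon))}+t_q^{\varrho}n^{1-\varrho}$, where $\varrho=\Theta(\epsilon^2)$ and $t_q$ counts the points near the boundary of the range. This is linear in the worst case. We remove $t_q$, improve the exponent to $1-\Omega(\epsilon^2)$, and let the radius be chosen at query time (Corollary 3.4).

General metrics admit no compressed scan. There we return to the graphs on which MTGS is analyzed and show that it suffices to expand only the *accepted* vertices (Theorem 4.1). Matching lower bounds determine the best relevance and diversity factors attainable with few expansions (Theorem 4.2).

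Our results are theoretical. In particular, the constant in the exponent of the compressed scan is small and has not been optimized.

## 2 PROBLEM FORMULATION

Let $D$ consist of $n\ge2$ distinct points of a metric space $(X,d)$. Let $\Delta$ be its diameter and $\Phi$ the ratio of $\Delta$ to its smallest pairwise distance. Write $d(x,T)=\min_{p\in T}d(x,p)$.

For $S\subseteq D$ and a query $q$, let $r_i(S)$ be the $i$-th smallest distance from $q$ to $S$, let $\operatorname{dist}(q,S)$ be the average of these distances, and let $\operatorname{div}(S)$ be the smallest pairwise distance in $S$. Empty minima are $+\infty$. For $K\ge2$ and $\lambda\in[0,1/2]$, DKNNS (Anonymous, 2026) asks for a size-K set $S^*$ minimizing

$$f_\lambda(q,S)=(1-\lambda)\operatorname{dist}(q,S)-\lambda\operatorname{div}(S)+\Delta .$$

We work with a stronger guarantee, which controls relevance rank by rank and does not depend on the offset $\Delta$.

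**Definition 1 (Answer).** A *$(c,g)$-answer* to $(q,K,\theta)$, where $\theta\ge0$, is a sequence of at most K distinct objects $p_1,p_2,\dots$ at pairwise distances at least $\theta$, with the following property. For every $S\subseteq D$ with $|S|\le K$ and $\operatorname{div}(S)\ge g\theta$, the sequence has at least $|S|$ terms, and $d(q,p_i)\le c\,r_i(S)$ for all $i\le|S|$.

The next lemma is the packing argument behind TGS. It shows that repeatedly taking the nearest new object at distance at least $\theta$ from all earlier ones produces a $(1,2)$-answer.

**Lemma 2.1.** *If $S,T\subseteq D$ and $|T|<i\le|S|$, then some $z\in S$ satisfies $d(q,z)\le r_i(S)$ and $d(z,T)\ge\operatorname{div}(S)/2$.*

As in TGS, a grid of thresholds converts answers into DKNNS solutions. Let $\Delta'\in[\Delta/2,\Delta]$ be the largest distance from one fixed object to the others. Put $\theta_j=j\epsilon\Delta'$ for $0\le j\le\lceil1/\epsilon\rceil$.

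**Lemma 2.2.** *Let $c\ge1$, $g\ge2$, and let $T_j$ be a $(c,g)$-answer to $(q,K,\theta_j)$ for each $j$. Among the $T_j$ of size K, the one minimizing $(1-\lambda)\operatorname{dist}(q,T_j)-\lambda\theta_j$ approximates DKNNS within $c+\frac23(1-\frac1g)+\epsilon$.*

We now define what our index computes.

**Definition 2 (Compressed scan).** Fix an ordering of $D$. An *$\epsilon$-scan* from $a\in X$ is a function $\tilde d_a:D\to\mathbb R$ such that

$$(1-\epsilon)\,d(a,x)\le\tilde d_a(x)\le(1+\epsilon)\,d(a,x)\qquad\text{for every }x\in D .$$

It is represented by a partition of the ordering into intervals, called *pieces*, with one value per piece.

Compression is impossible in general metrics. If all objects are at mutual distance 2, the distances from a query may alternate between 1 and 3 along any ordering. Euclidean space also imposes a limit.

**Theorem 2.3.** *For every $\epsilon\le1/10$ and infinitely many $n$, there are a Euclidean database of size $n$ and a set of $o(n)$ queries with the following property. For every ordering, one of these queries has no $\epsilon$-scan with fewer than $25\epsilon^2n^{1-50\epsilon^2}$ pieces.*

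The proofs are in Appendices C.1–C.3.

## 3 COMPRESSED SCAN-BASED ALGORITHM FOR DKNNS

In this section $X=\mathbb R^m$ with the Euclidean distance, $0<\epsilon<1$, and we use the real-RAM model.

**Compressed Scan** A sketch with a small constant times $\log n$ bits divides the database into few classes. One distance estimate per class is correct for all but a polynomially small fraction of the objects. The difficulty is to find the wrong estimates without reading the right ones.

We give each object several independent sketches. If its first estimate is badly wrong, some other sketch disagrees with it. Any disagreement involves an error, so disagreements are rare. Moreover, disagreement depends only on a *pair* of short sketches, so it can be tested once for all objects that share the pair.

Sketches give additive error. To obtain relative error at all scales, we sketch each object relative to its nearest point in a random sample. An object for which the additive error is too large is then closer to the query than every sample point, and few objects have this property.

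Set

$$\eta=\epsilon/24,\qquad k=\lceil\tfrac1{16}\log_2n\rceil,\qquad H=\lceil n^{1/16}\rceil,\qquad J=\lceil480/\eta^2\rceil .$$

The index has four parts.

1. *Centers.* Draw $\lceil n^{1/8}\rceil$ independent uniform objects, forming a set $Z$. For $x\notin Z$, let $o(x)$ be a nearest center, $\rho_x=d(x,o(x))$, and $u_x=(x-o(x))/\rho_x$.
2. *Labels.* Draw independent $k\times m$ standard Gaussian matrices $G_1,\dots,G_H$, and let $s_h(v)=\operatorname{sign}(G_hv)$. Each $x\notin Z$ receives labels $L_0(x),\dots,L_J(x)$. Each label has the form $(h,s_h(u_x))$, with $h$ drawn uniformly and independently for every object and every label.
3. *Tables.* For $1\le j\le J$, table $j$ groups these objects into buckets by $(o(x),L_0(x),L_j(x))$.
4. *Ordering.* A *class* consists of the objects with a common value of $(o(x),L_0(x))$. List $Z$ and then the classes, each sorted by $\rho_x$. Cut each class $(o,L)$ into *blocks* $(o,L,\rho)$, where $\rho$ is an integer power of $1+\eta$ and the block holds the objects with $\rho\le\rho_x<(1+\eta)\rho$.

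Only nonempty buckets and blocks are stored.

**Algorithm 1** Compressed Scan

**Input:** A point $a\in\mathbb R^m$. **Output:** An $\epsilon$-scan from $a$.

```
1  for each center o:
2      ℓ(o) ← d(a,o);  w(o) ← (a − o)/ℓ(o)    (a fixed unit vector if a = o)
3      for each possible label L = (h,b):
4          φ(o,L) ← (π/k) · Hamming(b, s_h(w(o)))
5  E ← Z
6  for each bucket (o,L,L′) of each table:
7      if |φ(o,L) − φ(o,L′)| > 2η then add the bucket to E
8  for each block B = (o,L,ρ):
9      v(B) ← sqrt(ρ² + ℓ(o)² − 2ρ ℓ(o) cos φ(o,L))
10     if v(B) < ρ/3 then add B to E
11 return the exact distance for each x ∈ E, and v(B) on the rest of each block B
```

**Theoretical Analysis** Let $\gamma=1/34560$ and

$$N_\epsilon=\epsilon^{-2}n^{1-\gamma\epsilon^2}+\epsilon^{-1}n^{1/4}\log(2\Phi).$$

The second term is negligible whenever $\log\Phi\le\sqrt n$.

**Theorem 3.1 (Main theorem).** *For every $D\subset\mathbb R^m$ and $0<\epsilon<1$, one can build in $O(mn^{9/8})$ time a randomized ordering and index occupying $O(mn+n/\epsilon^2)$ words, with the following guarantee. For each $q\in\mathbb R^m$, with probability at least $1-1/n$, simultaneously for all $a\in D\cup\{q\}$, the index returns an $\epsilon$-scan from $a$ with $O(N_\epsilon)$ pieces in $O((m+\log n)N_\epsilon)$ time.*

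The guarantee covers every database object at once. We may therefore scan from objects that were selected using earlier scans.

Consider a score $\sigma(r,\mu)$ that can be evaluated in constant time and is nondecreasing in $\mu$. The associated *greedy rule* repeatedly adds to $T$ an object $x\notin T$ maximizing

$$\sigma\big(\tilde d_q(x),\,\mu(x)\big),\qquad\text{where }\mu(x)=\min_{p\in T}\tilde d_p(x).\tag{1}$$

While $T$ is empty, $\mu$ is a sufficiently large constant. The distance form of MMR uses $\sigma=\lambda\mu-(1-\lambda)r$. Farthest-first selection uses $\sigma=\mu$.

**Theorem 3.2.** *On the success event of Theorem 3.1, K steps of any greedy rule (1) can be executed in $O(K(m+\log n)N_\epsilon)$ time.*

Each step maximizes over the entire database. The only approximation is a relative perturbation of at most $\epsilon$ in each distance.

**Theorem 3.3.** *There is an index of $O(mn+n/\epsilon^2)$ words such that, for each $q$, with probability at least $1-1/n$, the following hold for all $K$, $\theta$ and $\lambda$.*

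*(a) A $(1+\epsilon,\,2+\epsilon)$-answer to $(q,K,\theta)$ is found in $O(K(m+\log n)N_{\epsilon/5})$ time.*

*(b) A $(4/3+3\epsilon)$-approximation for DKNNS is found using $O(1/\epsilon)$ such answers.*

For range counting, the dependence on $\Phi$ disappears.

**Corollary 3.4.** *Suppose the objects carry real weights. There is an index of $O(mn+n/\epsilon^2)$ words that, given $q$ and $r$, returns the total weight of a set containing every object within distance $r$ of $q$ and no object beyond $(1+\epsilon)r$. With probability at least $1-1/n$, it is correct and takes $O((m+\log n)\,\epsilon^{-2}n^{1-\gamma\epsilon^2/9})$ time.*

The proofs are in Appendices C.4–C.7.

## 4 GRAPH-BASED ALGORITHM FOR DKNNS

**Graph Index for NNS** We return to arbitrary metrics. Let $N^+(x)$ denote the out-neighbors of $x$ in a directed graph on $D$. For $\alpha>1$, the graph is *$\alpha$-shortcut-reachable* (Indyk & Xu, 2023) if, for all distinct $x,z\in D$, some $y\in N^+(x)$ satisfies

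$$d(y,z)\le d(x,z)/\alpha .\tag{2}$$

Here $y=z$ is allowed. *Expanding* $x$ means reading $N^+(x)$. Put

$$c_\alpha=\frac{\alpha+1}{\alpha-1},\qquad g_\alpha=\frac{2\alpha}{\alpha-1},\qquad t_0=\Big\lceil\log_\alpha\frac{2(c_\alpha+1)\Phi}{\epsilon}\Big\rceil .$$

**Accepted-Vertex Search** Suppose that $z$ is far from the selected set $T$. Apply (2) from the member of $T$ nearest to $z$. The resulting out-neighbor is within $d(z,T)/\alpha$ of $z$, so it is still far from *all* of $T$. Rejected vertices therefore never need to be expanded.

**Algorithm 2** Accepted-Vertex Search (AVS)

**Input:** The graph, an entry vertex $s$, and $(q,K,\theta)$. **Output:** A sequence $T$.

```
1  p ← s
2  repeat t₀ times: p ← the point of N⁺(p) ∪ {p} nearest to q
3  T ← (p);  P ← ∅
4  while |T| < K:
5      P ← P ∪ N⁺(p)
6      F ← {y ∈ P \ T : d(y,T) ≥ θ}
7      if F is empty then break
8      p ← the point of F nearest to q;  append p to T
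9  return T
```

**Theoretical Analysis** The number of expansions does not depend on the dimension of the data.

**Theorem 4.1.** *On every $\alpha$-shortcut-reachable graph and for every $0<\epsilon<1$, AVS returns a $(c_\alpha+\epsilon,\,g_\alpha)$-answer using fewer than $t_0+K$ expansions. With the thresholds and selection rule of Lemma 2.2, it approximates DKNNS within $4/3+1/\alpha+\epsilon$ using $t_0+O(K/\epsilon)$ expansions.*

If out-degrees are at most $R$, one answer costs $O(R(t_0+K^2))$ distance evaluations. Reading all vertices within $t$ hops in place of $N^+(p)$ replaces $\alpha$ by $\alpha^t$, as one sees by iterating (2). Thus any fixed $\alpha>1$ gives $(1+\epsilon,2+\epsilon)$-answers, at a cost polynomial in $R$ for fixed $\epsilon$.

Without extra expansions, neither factor can be improved. Define a *graph search* as a randomized algorithm that starts from $s$, expands discovered vertices, evaluates distances among them and $q$, and outputs discovered vertices. It may also be told $n$, $\alpha$, $\Delta$ and $\Phi$.

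**Theorem 4.2.** *Fix a rational $\alpha>1$ and $c,g\ge1$. Suppose a graph search returns a $(c,g)$-answer with probability at least $2/3$ on every $\alpha$-shortcut-reachable graph.*

*(a) If $c<c_\alpha$, it needs $\Omega(n)$ expansions in the worst case.*

*(b) If $g<g_\alpha$, and it runs in polynomial time using $K^{O(1)}n^{1-\delta}$ expansions for some $\delta>0$, then $\mathrm{NP}=\mathrm{RP}$.*

*Both statements hold even when $\Phi$ is bounded in terms of $\alpha$.*

The proofs are in Appendices C.8–C.9.

## 5 CONCLUSION

In Euclidean space, all distances from a query can be approximated in sublinear time using linear space. Greedy diversification therefore keeps the guarantees of a full scan, up to $\epsilon$, without reading the database. On shortcut-reachable graphs, expanding only accepted vertices attains the optimal factors. We leave open the best constant in the exponent of the compressed scan. We also make no claim that diversity factor 2 is optimal for Euclidean data.

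## A NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $D,\ n,\ m$ | Database, its size, and its Euclidean dimension |
| $\Delta,\ \Phi$ | Diameter and aspect ratio of $D$ |
| $r_i(S)$ | The $i$-th smallest distance from $q$ to $S$ |
| $c,\ g,\ \theta$ | Relevance factor, diversity factor, and required separation |
| $\tilde d_a,\ N_\epsilon$ | Compressed scan from $a$, and the bound on its pieces |
| $o(x),\ \rho_x,\ u_x$ | Center of $x$, and the distance and direction of $x$ from it |
| $k,\ H,\ J$ | Sketch length, number of matrices, and number of tables |
| $c_\alpha,\ g_\alpha$ | Optimal factors on $\alpha$-shortcut-reachable graphs |

## B EXTENDED RELATED WORK

### B.1 High-Dimensional Proximity Search

With near-linear space, hashing finds one $(1+\epsilon)$-approximate nearest neighbor in time $n^{1-\Theta(\epsilon^2)+o(1)}$ (Andoni et al., 2017). Theorem 3.1 approximates all distances with an exponent of the same form. Huang & Xu (2022) search for a point inside one ball and outside another.

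Sketches so short that some distances are distorted are used by Anagnostopoulos et al. (2018) and Kalavas & Psarros (2026). When all points are known in advance, Andoni & Zhang (2023) encode approximate pairwise distances in a directed Steiner spanner of size $n^{2-\Omega(\epsilon^2)}$. This is the closest offline counterpart of our theorem. Alman et al. (2016) give faster offline nearest neighbor algorithms.

The idea of tolerating, or repairing, the few errors of a short sketch belongs to this earlier work. Our contribution is an online index of linear size that locates all such errors and serves every scale with one ordering. The angle estimator is due to Charikar (2002). Bounding the points that are closer than a random sample is a classical device (Clarkson, 1988; Thorup & Zwick, 2005).

### B.2 Range Searching

Orderings that every range crosses few times were introduced by Chazelle & Welzl (1989). For exact balls, their saving vanishes as the dimension grows. Theorem 2.3 adapts the usual grid argument from this area. Kalavas & Psarros (2026) construct spanning trees in which few edges jump across an approximation annulus. Long runs of edges can still drift across the annulus, whereas Definition 2 controls each piece as a whole.

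### B.3 Diversity-Aware Similarity Search

Factor 2 is optimal for max-min dispersion in general metrics unless P = NP (Ravi et al., 1994). Lemmas 2.1 and 2.2 adapt the analysis of TGS (Anonymous, 2026). The descent in AVS and its analysis are due to Indyk & Xu (2023). Anand et al. (2025) and Chen et al. (2026) also treat colors, and the former allow a diversity metric unrelated to relevance. We use one metric for both purposes.

## C MISSING PROOFS

### C.1 Proof of Lemma 2.1

An open ball of radius $\operatorname{div}(S)/2$ contains at most one point of $S$. The balls around $T$ therefore miss one of the $i$ points of $S$ nearest to $q$. □

### C.2 Proof of Lemma 2.2

Since $\operatorname{div}(S^*)/g\le\Delta/2\le\Delta'$, some threshold satisfies

$$\operatorname{div}(S^*)/g-\epsilon\Delta\le\theta_j\le\operatorname{div}(S^*)/g .$$

For this $j$, the answer $T_j$ has size K and $\operatorname{dist}(q,T_j)\le c\operatorname{dist}(q,S^*)$. For each candidate, the minimized quantity plus $\Delta$ is an upper bound on $f_\lambda$. Hence the returned set $T$ satisfies

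$$f_\lambda(q,T)-f_\lambda(q,S^*)\le(1-\lambda)\big(\operatorname{dist}(q,T_j)-\operatorname{dist}(q,S^*)\big)+\lambda\Big(1-\frac1g+\epsilon\Big)\Delta.\tag{3}$$

Averaging the triangle inequality over the pairs of $S^*$ gives $\operatorname{dist}(q,S^*)\ge\operatorname{div}(S^*)/2$. Therefore

$$f_\lambda(q,S^*)\ge\Delta+\tfrac{1-3\lambda}{2}\operatorname{div}(S^*)\ge\tfrac34\Delta.\tag{4}$$

Also $f_\lambda(q,S^*)\ge(1-\lambda)\operatorname{dist}(q,S^*)$. After division by $f_\lambda(q,S^*)$, the two terms on the right of (3) are thus at most $c-1$ and $\frac23(1-\frac1g+\epsilon)$. □

### C.3 Proof of Theorem 2.3

Let $t=\lfloor1/(25\epsilon^2)\rfloor\ge4$, so that $25\epsilon^2\le1/t\le50\epsilon^2$. For an integer $b\ge2$, take orthonormal vectors $e_{j,i}$ with $j\in[t]$ and $i\in[b]$. The database consists of the $n=b^t$ points $\sum_{j=1}^te_{j,i_j}$. The queries are the $tb=o(n)$ points $\sqrt t\,e_{j,i}$.

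The squared distance from an object to query $(j,i)$ is $2t-2\sqrt t$ if $i_j=i$, and $2t$ otherwise. The ratio of the two distances is

$$\sqrt{1-1/\sqrt t}\le1-\tfrac52\epsilon<\frac{1-\epsilon}{1+\epsilon}.$$

So objects of the two kinds cannot share a piece.

In any ordering, each of the $n-1$ consecutive pairs differs in some coordinate and is separated by some query. Hence some query needs at least $1+(n-1)/(tb)\ge n^{1-1/t}/t\ge25\epsilon^2n^{1-50\epsilon^2}$ pieces. □

### C.4 Proof of Theorem 3.1

Let $\tau=n^{-\eta^2/60}=n^{-\gamma\epsilon^2}$. If $\tau>1/144$, or if $n$ is below an absolute constant, then $n=O(N_\epsilon)$ and an exact scan proves the theorem. Otherwise use the index of Section 3. In this case $12\tau\le\sqrt\tau$ and $J=O(\log n)$.

We use the following Chernoff bound: a sum $Y$ of independent indicators satisfies $\Pr[Y\ge y]\le2^{-y}$ whenever $y\ge6\,\mathbb E Y$.

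**Four events.** Fix $a\in D\cup\{q\}$. For $x\notin Z$, let $\psi_x$ be the angle between $u_x$ and $w(o(x))$. Say that $h\in[H]$ *errs on $x$* if

$$\big|\varphi\big(o(x),(h,s_h(u_x))\big)-\psi_x\big|>\eta .$$

A label of $x$ errs if its index $h$ errs on $x$. We expose the centers, then the matrices, and then the indices of the labels.

*(E1) At most $n_0=\lceil4n^{7/8}\ln n\rceil$ objects are strictly closer to $a$ than every center is.*

This holds if $Z$ contains one of the $n_0$ objects nearest to $a$, with ties broken in a fixed way. It fails with probability at most $\exp(-n_0n^{-7/8})\le n^{-4}$.

*(E2) For each $x\notin Z$, at most $12\tau H$ indices err on $x$.*

Given $Z$, the vectors $u_x$ and $w(o(x))$ are fixed. A Gaussian hyperplane separates them with probability $\psi_x/\pi$. By Hoeffding's inequality, each $h$ errs with probability at most $2\exp(-2k\eta^2/\pi^2)\le2\tau$. The matrices are independent, so the claim fails for a given $x$ with probability at most $2^{-12\tau H}\le n^{-4}$. Here we used $\tau H\ge n^{1/16-1/60}$.

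Now condition on centers and matrices satisfying (E2). All labels of all objects then err independently, each with probability at most $12\tau$.

*(E3) Each $x\notin Z$ has a label among $L_1(x),\dots,L_J(x)$ that does not err.*

For a given $x$, this fails with probability at most $(12\tau)^J\le\tau^{J/2}\le n^{-4}$.

*(E4) For each $0\le j\le J$, the label $L_j$ errs for at most $72\tau n$ objects.*

For a given $j$, this fails with probability at most $2^{-72\tau n}\le n^{-4}$.

By a union bound, all four events hold for all $a\in D\cup\{q\}$, except with probability at most $(n+1)(2n+J+2)n^{-4}\le1/n$. Assume from now on that they hold.

**Disagreements.** Call an object *flagged* if line 7 adds it to $E$. If table $j$ flags $x$, the estimates from $L_0(x)$ and $L_j(x)$ differ by more than $2\eta$, so one of these labels errs. By (E4), each table flags at most $144\tau n$ objects. Line 7 therefore reads at most $144J\tau n$ objects in total, counting repetitions.

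If $x\notin Z$ is not flagged, compare $L_0(x)$ with the label given by (E3). This yields

$$|\varphi(o(x),L_0(x))-\psi_x|\le3\eta .\tag{5}$$

**Additive error.** Let $x$ be an unflagged object in the block $B=(o,L,\rho)$. In the complex plane,

$$d(a,x)=\big|\ell(o)-\rho_xe^{\mathrm i\psi_x}\big|,\qquad v(B)=\big|\ell(o)-\rho\,e^{\mathrm i\varphi(o,L)}\big| .$$

The triangle inequality and (5) give

$$|v(B)-d(a,x)|\le(\rho_x-\rho)+3\eta\rho\le4\eta\rho=\epsilon\rho/6 .\tag{6}$$

**Relative error.** If $v(B)\ge\rho/3$, then (6) implies $d(a,x)\ge\rho/6$, so the error is at most $\epsilon\,d(a,x)$. This covers every object outside $E$. Objects in $E$ receive exact distances. The output is therefore an $\epsilon$-scan.

**Number of pieces.** If $v(B)<\rho/3$, then (6) implies $d(a,x)<\rho/2\le\rho_x/2$. Since $o(x)$ is a nearest center of $x$, every center $o'$ satisfies

$$d(a,o')\ge d(x,o')-d(a,x)\ge\rho_x-d(a,x)>d(a,x).$$

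By (E1), line 10 thus adds at most $n_0$ unflagged objects over all blocks. Consequently

$$|E|\le|Z|+144J\tau n+n_0=O(\epsilon^{-2}\tau n).$$

There are $H2^k=O(n^{1/8})$ possible labels and hence $O(n^{1/4})$ classes. All $\rho_x$ lie in $[\Delta/\Phi,\Delta]$, so each class has $O(\epsilon^{-1}\log(2\Phi))$ blocks. Blocks are intervals of the ordering, and each member of $E$ creates at most two additional pieces. The total is $O(N_\epsilon)$.

**Time and space.** Lines 1–4 take $O((mn^{3/16}+n^{1/4})\log n)$ time. Each table has $O(n^{3/8})$ buckets. Each bucket and each block is tested in constant time, and its objects are read only if they are added to $E$. Sorting $E$ by position and computing its exact distances takes $O((m+\log n)N_\epsilon)$ time. This bound covers the other steps as well.

The points and matrices occupy $O(mn)$ words, and the tables occupy $O(Jn)$ words. Finding nearest centers takes $O(mn^{9/8})$ time. Computing the labels and sorting take $O(mn\log^2n)$ time. □

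### C.5 Proof of Theorem 3.2

Store $\mu$ in a segment tree over the ordering. Each node holds the maximum on its interval, a position attaining it, and a pending upper cap. Capping an interval at $v$ replaces its maximum $M$ by $\min\{M,v\}$, and the stored position remains a maximizer. With lazy propagation, both capping an interval and finding its maximum take $O(\log n)$ time.

Compute the scan from $q$ once. On each of its pieces, $\tilde d_q$ is constant, so an object with the largest $\mu$ has the largest score. One greedy step therefore needs $O(N_\epsilon)$ interval maxima.

After selecting $p$, compute the scan from $p$ and cap $\mu$ on each piece at the value of that piece. Set $\mu(p)=-\infty$, and ignore pieces whose maximum is $-\infty$ in later steps.

Each step costs $O((m+\log n)N_\epsilon)$. The tree is built during preprocessing. It is restored after the query by undoing the recorded changes. □

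### C.6 Proof of Theorem 3.3

Build the index with accuracy $\epsilon'=\epsilon/5$, so that $\frac{1+\epsilon'}{1-\epsilon'}\le1+\epsilon/2$. Apply Theorem 3.2 with

$$\sigma(r,\mu)=\begin{cases}-r,&\mu\ge(1+\epsilon')\theta,\\-\infty,&\text{otherwise.}\end{cases}$$

Stop early if every score is $-\infty$. Each selected object is at true distance at least $\theta$ from all earlier ones.

Let $|S|\le K$ and $\operatorname{div}(S)\ge(2+\epsilon)\theta$. At step $i\le|S|$, Lemma 2.1 gives $z\notin T$ with $d(q,z)\le r_i(S)$ and $d(z,T)\ge(1+\epsilon/2)\theta$. Then $\mu(z)\ge(1-\epsilon')(1+\epsilon/2)\theta\ge(1+\epsilon')\theta$, so the step succeeds. The selected object satisfies

$$(1-\epsilon')\,d(q,p_i)\le\tilde d_q(p_i)\le\tilde d_q(z)\le(1+\epsilon')\,r_i(S).$$

This proves (a). For (b), Lemma 2.2 bounds the ratio by $1+\epsilon+\frac23(\frac12+\frac\epsilon4)+\epsilon\le\frac43+3\epsilon$. □

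### C.7 Proof of Corollary 3.4

Build the index with accuracy $\epsilon/3$, and store prefix sums of the weights along the ordering. In place of block values, assign each $x$ in the class $(o,L)$ the implicit value $v(\rho_x)$, where

$$v(\rho)=\big|\ell(o)-\rho\,e^{\mathrm i\varphi(o,L)}\big| .$$

In place of line 10, add $x$ to $E$ if $v(\rho_x)<\rho_x/3$. The proof in Appendix C.4 applies with $\rho=\rho_x$. It gives the same bound on $|E|$ and relative error at most $\epsilon/3$ outside $E$.

The function $v$ is convex. Each of the conditions $v(\rho)<\rho/3$ and $v(\rho)\le(1+\epsilon/3)r$ therefore defines an interval of the class. We find it by solving a quadratic inequality and using binary search.

Sum the weights over the intervals of the second kind, which takes $O(n^{1/4}\log n)$ time. Then correct the sum so that each member of $E$ is counted exactly when its true distance is at most $r$. Every object within distance $r$ is counted. Every counted object is within distance $\frac{1+\epsilon/3}{1-\epsilon/3}\,r\le(1+\epsilon)r$. □

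### C.8 Proof of Theorem 4.1

**The first object.** Let $z$ be a nearest neighbor of $q$, and put $r=d(q,z)$. By (2), one iteration of line 2 moves from $p$ to a point $p'$ with

$$d(q,p')\le r+d(p,z)/\alpha\le r+(r+d(q,p))/\alpha .\tag{7}$$

Equivalently, $d(q,p')-c_\alpha r\le(d(q,p)-c_\alpha r)/\alpha$. Initially $d(q,s)-c_\alpha r\le\Delta$. Write $\delta_0=\Delta/\Phi$ for the smallest pairwise distance. After $t_0$ iterations,

$$d(q,p_1)\le c_\alpha r+\frac{\epsilon\delta_0}{2(c_\alpha+1)} .$$

If $r\ge\delta_0/(2(c_\alpha+1))$, this is at most $(c_\alpha+\epsilon)r$. Otherwise $d(p_1,z)\le d(q,p_1)+r<\delta_0$, so $p_1=z$. In both cases $d(q,p_1)\le(c_\alpha+\epsilon)r$. The first inequality in (7) also gives $d(q,p_1)\le r+\Delta/\alpha$.

**Later objects.** Let $|S|\le K$ and $\operatorname{div}(S)\ge g_\alpha\theta$, and consider step $i$ with $2\le i\le|S|$. Take $z$ from Lemma 2.1. All members of $T$ have been expanded. Applying (2) from the member nearest to $z$ gives $y\in P$ with $d(y,z)\le d(z,T)/\alpha$. Hence

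$$d(y,T)\ge(1-1/\alpha)\,d(z,T)\ge\operatorname{div}(S)/g_\alpha\ge\theta .$$

Since $\operatorname{div}(S)>0$, we also have $y\notin T$. Thus $y\in F$ and the step succeeds.

Furthermore, $d(z,T)\le d(z,q)+d(q,p_1)\le(1+c_\alpha+\epsilon)\,r_i(S)$. Using $1+(1+c_\alpha)/\alpha=c_\alpha$, we obtain

$$d(q,p_i)\le d(q,y)\le r_i(S)+d(z,T)/\alpha\le(c_\alpha+\epsilon)\,r_i(S).\tag{8}$$

So the output is a $(c_\alpha+\epsilon,g_\alpha)$-answer. The loop performs at most $K-1$ expansions.

**The DKNNS objective.** The middle bound in (8), together with the bound for $p_1$, gives $d(q,p_i)\le r_i(S)+\Delta/\alpha$ for all $i$. Since $1-1/g_\alpha=\frac12+\frac1{2\alpha}$, the right side of (3) is at most

$$\Big(\frac1\alpha+\frac\lambda2\Big(1-\frac1\alpha\Big)+\lambda\epsilon\Big)\Delta\le\Big(\frac14+\frac3{4\alpha}+\frac\epsilon2\Big)\Delta .$$

By (4), the approximation ratio is at most $4/3+1/\alpha+\epsilon$. All thresholds share one descent. □

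### C.9 Proof of Theorem 4.2

**Part (a).** Let $\beta=2/(\alpha-1)$. Take a set $Y$ of $n-1$ objects at mutual distance 2, containing the entry vertex, and choose $y^*\in Y$ uniformly. Add an object $z$ at distance $\beta$ from $y^*$ and $2+\beta$ from the rest of $Y$. Put $d(q,z)=1$, and put $d(q,y)=1+\beta=c_\alpha$ for every $y\in Y$. These distances satisfy the triangle inequality.

The graph is complete on $Y$. It also has the edge $y^*\to z$ and all edges leaving $z$. It satisfies (2) because $\alpha\beta=2+\beta$.

If $c<c_\alpha$, Definition 1 with $S=\{z\}$ forces $p_1=z$. Until $y^*$ is expanded, the observations of the search do not depend on the choice of $y^*$. So $t$ expansions discover $z$ with probability at most $t/(n-1)$.

**Part (b).** We reduce from INDEPENDENT SET. Let the input be a graph with vertex set $V$ and an integer $2\le K\le|V|$. Put $\beta=1/(\alpha-1)$, and fix a rational $\theta$ with $1<\theta\le g_\alpha/g$.

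The *visible* objects are $V\times[M]$, with $M\ge2$ chosen below. Two distinct visible objects are at distance 1 if their first coordinates are equal or adjacent, and at distance 2 otherwise. The index is complete on the visible objects, and the entry vertex is one of them.

Suppose that $I$ is an independent set of size K. For each $v\in I$, choose a uniformly random copy $a_v$ of $v$ and attach a *hidden* object $z_v$ to it. Define

$$d(z_v,w)=\beta+d(a_v,w)\ \text{ for visible }w,\qquad d(z_u,z_v)=2+2\beta=g_\alpha\ \text{ for }u\ne v .$$

This is the shortest-path metric obtained by adding pendant edges of length $\beta$. Place $q$ at distance $1+\beta$, which is half the diameter, from every object.

Add the edges $a_v\to z_v$ and all edges leaving hidden objects. The only missing edges go from a visible $w\ne a_v$ to $z_v$. For these, $a_v$ is a shortcut, because $\alpha\beta=1+\beta\le d(w,z_v)$. So (2) holds. The hidden objects have diversity $g_\alpha\ge g\theta$, so every valid answer consists of K objects at pairwise distances greater than 1.

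The reduction does not know $I$. It simulates the search on the visible objects alone and supplies the parameters

$$n=M|V|+K,\qquad\Delta=2+2\beta,\qquad\Phi=\Delta/\min\{1,\beta\},$$

none of which depends on $I$. It enforces the time bound and the expansion bound $t=K^{O(1)}n^{1-\delta}$. It accepts exactly when the search outputs K objects at pairwise distance 2. Such objects yield an independent set of size K, so a NO instance is never accepted.

On a YES instance, fix the random bits of the search. The simulation agrees with the execution on the full instance unless it expands some $a_v$. Its expansions are independent of the choices of the $a_v$, so this happens with probability at most $t/M$. Some $M$ polynomial in $|V|$ makes $t/M\le1/6$. The reduction then accepts with probability at least $2/3-1/6=1/2$. Hence INDEPENDENT SET belongs to RP. □
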